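# A Corrected Bootstrap with Nearly the Pointwise Rate for Arbitrary Statistics of the Centred Kernel Density Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a resampling scheme for the centred error curve of a $d$-dimensional kernel density estimator. The kernel is a Schwartz function, and the bandwidth satisfies $n^\gamma\le nh^d\le n^{1-\gamma}$ for some $\gamma>0$. The density is bounded above and below on a cube around the region of interest and has some mass outside it. No smoothness of the density is assumed.

Fix a small $\varepsilon>0$ and any $A\ge1$. After an explicit change of the estimator by at most $n^{-A}$, the scheme estimates the distribution of every Borel statistic chosen in advance, with Kolmogorov error $O(n^\varepsilon(nh^d)^{-1/2})$ almost surely. Apart from $n^\varepsilon$, this is the minimax rate for the error at a single point. For positively homogeneous 1-Lipschitz statistics, at levels bounded away from zero, the estimator need not be changed. Its window may then be the sample covariance matrix, if sixth moments are finite. In contrast, Efron's bootstrap is inconsistent for the $L^4$ norm when $nh^{3d/2}$ tends to zero at a polynomial rate.

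**Keywords:** Bootstrap, multidimensional probability density, kernel estimation, convergence rate, minimax rate.

## 1. Introduction

Efron's bootstrap [1] estimates the law of a statistic by recomputing it on samples drawn from the empirical distribution. Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^d$ with density $f$. For a bandwidth $h$ and a positive definite window matrix $H$, put

$$f_n(x,H)=\frac1{nh^d\det(H)^{1/2}}\sum_{i=1}^nK\Big[\frac{(x-X_i)^TH^{-1}(x-X_i)}{h^2}\Big],$$

$$k=nh^d,\qquad Z_n(x,H)=\sqrt k\,\{f_n(x,H)-Ef_n(x,H)\}.$$

Li and Qiu [2] took $H$ to be the sample covariance matrix $S$ and studied the almost sure rate of the bootstrap at one point $x$. The natural scale for that problem is $k^{-1/2}$; see [3]. Inference about a density usually concerns the whole curve. We ask whether one resampling scheme can serve for all statistics of the curve, and at what rate.

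Earlier results are of three kinds.

- For the supremum, the bootstrap is justified in [4]. The recent bounds over rectangles in [5,6] reach the inverse square root of the effective sample size, up to logarithms. They rely on the geometry of rectangles.
- Couplings [7–9] apply to general Lipschitz statistics, but their errors in the supremum norm are of order $k^{-1/2}$ or larger. This can far exceed the spread of the statistic. An integral of a power of $Z_n$, for example, fluctuates on a scale of at most about $h^{d/2}$.
- Bounds over all convex sets [10–12] grow with a power of the dimension, here about $h^{-d}$, and so require large bandwidths.

Under the conditions of Section 2 we obtain the rate $n^\varepsilon k^{-1/2}$ for every Borel statistic of the centred error fixed in advance, after changing the estimator by at most $n^{-A}$. This holds in every dimension and for all $n^\gamma\le k\le n^{1-\gamma}$. We know of no earlier scheme that is consistent in this generality. We also show that Efron's bootstrap and Gaussian approximation both fail in part of this range.

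The idea is as follows. Let $\psi(u)=e^{iu}-1-iu$. The centred sum of a function $\theta$ over a Poisson sample has characteristic function $\exp(n\int\psi(\theta)f)$. The Poisson version of the bootstrap estimates it by $\prod_i\exp\psi(\theta(X_i))$. The bias is small locally, but it accumulates over the curve. The product $\prod_i\{1+\psi(\theta(X_i))\}$ is exactly unbiased, but $1+\psi$ is not a characteristic function. We show that on a small cell, after a frequency cutoff, such a product is the Fourier transform of a function with negligible negative part. One can therefore sample from it, cell by cell.

Several ingredients have precedents. Bias removal by iterating the bootstrap is treated in [3,13], and the impossibility of matching four moments with real multipliers is noted in [9]. Positive parts of signed kernels are used for simulation in [14]. Lemma 4 is a tensorization argument in the manner of [15,16]. Poisson summation is used to hide a lattice in [17].

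## 2. Main results

Fix $B\ge3$, $\gamma\in(0,1/2)$ and a nonempty compact set $\mathcal X\subset(0,1)^d$. Let $U=[0,1]^d$, $\mathcal H=\{H:B^{-1}I\le H\le BI\}$ and $\mathcal I=\mathcal X\times\mathcal H$. We regard $Z_n$ as an element of $C(\mathcal I)$, with the supremum norm $\|\cdot\|$. The conditions are:

a) $B^{-1}\le f\le B$ on $U$, and $P(X\notin U)\ge B^{-1}$;

b) $u\mapsto K(u^Tu)$ is a Schwartz function on $\mathbb R^d$ with integral one;

c) $n^\gamma\le k\le n^{1-\gamma}$.

**Evaluation of the kernel.** Fix $\varepsilon\in(0,\gamma)$ and $A\ge1$, and set

$$\eta=\varepsilon/(2d),\qquad \ell=1/\lceil n^\eta/h\rceil,\qquad r=\lceil(A+4)/\eta\rceil .$$

Partition $U$ into cubes $U_1,\dots,U_m$ of side $\ell$, with centres $y_j$. Number them so that $U_1$ contains the origin and consecutive cubes share a face. Let

$$v_j(y)=\big(((y-y_j)/\ell)^\alpha\big)_{|\alpha|\le r}\in\mathbb R^D .$$

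The coordinate with $\alpha=0$ equals one. All coordinates have modulus at most one on $U_j$ and at $y_{j+1}$.

For $t=(x,H)$ write $\kappa_t(y)=\det(H)^{-1/2}K[(x-y)^TH^{-1}(x-y)/h^2]$. Define $\beta_j(t)\in\mathbb R^D$ by

$$\beta_{j,\alpha}=\frac{\ell^{|\alpha|}\partial^\alpha\kappa_t(y_j)}{\alpha!}\quad(\alpha\ne0),\qquad \beta_{1,0}=0,\qquad \beta_{j+1,0}=\beta_j\cdot v_j(y_{j+1}).\tag{1}$$

These are Taylor coefficients, except that the constant term is carried over from the preceding cube. Let $\tilde\kappa_t=\beta_j(t)\cdot v_j$ on $U_j$, and $\tilde\kappa_t=0$ off $U$. Put

$$\tilde f_n(t)=k^{-1}\sum_i\tilde\kappa_t(X_i),\qquad \tilde Z_n=\sqrt k(\tilde f_n-E\tilde f_n).$$

For $w=(w_1,\dots,w_m)\in(\mathbb R^D)^m$ define

$$Lw=k^{-1/2}\sum_j\beta_j(\cdot)\cdot w_j\in C(\mathcal I),\qquad s(w)=\sum_jw_{j,0}.$$

**The corrected bootstrap.** Fix an even smooth function $\chi:\mathbb R^D\to[0,1]$ that equals one near the origin and is supported in $\{|\theta|_1\le1/2\}$. Write $\mathcal F^{-1}G(w)=(2\pi)^{-D}\int e^{-i\theta\cdot w}G(\theta)\,d\theta$. One replicate is generated as follows.

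1. Draw $M$ from the Poisson law with mean $n/2$. Select $\min(M,n)$ observations at random, without replacement.
2. For each $j$ form the real function
$$\hat p_j=\mathcal F^{-1}\Big[\chi(\theta)\prod_{\text{selected }X_i\in U_j}\{1+2\psi(\theta\cdot v_j(X_i))\}\Big],\tag{2}$$
which has integral one. Independently for each $j$, draw $w_j^*$ from the density $Q_j$ proportional to $\max(\hat p_j,0)$.
3. Let $\hat n_0=\max(1,\#\{i\le n:X_i\notin U\})$. With probability $\exp\{-s(w^*)^2/(2\hat n_0)\}$, return $Z^*=Lw^*$. Otherwise go back to step 1.

We write $P^*$ for probability given $X_1,\dots,X_n$.

**Theorem 1.** *Suppose a)–c) hold. For large $n$ and every sample, $\|\tilde f_n-f_n\|\le n^{-A}$ and $\|\tilde Z_n-Z_n\|\le n^{-A}$. For a Borel function $T:C(\mathcal I)\to\mathbb R$, let*

$$\Delta_n(T)=\sup_z\big|P^*\{T(Z^*)\le z\}-P\{T(\tilde Z_n)\le z\}\big|.$$

*For every $a>0$ there is a constant $C$, depending on neither $f$ nor $T$, such that*

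$$P\{\Delta_n(T)>n^\varepsilon k^{-1/2}\}\le Cn^{-a}.$$

*In particular, $\Delta_n(T_n)=O(n^\varepsilon k^{-1/2})$ a.s. for every nonrandom sequence $T_n$. If $\hat z$ is the $(1-\alpha)$-quantile of $T(Z^*)$ under $P^*$, then*

$$P\{T(\tilde Z_n)\le\hat z\}\ge1-\alpha-Cn^\varepsilon k^{-1/2},\qquad P\{T(\tilde Z_n)<\hat z\}\le1-\alpha+Cn^\varepsilon k^{-1/2}.$$

The next theorem concerns the unmodified estimator of [2]. It covers every seminorm dominated by the supremum norm. The notation $Z_n(\cdot,S)$ means that the centred field is evaluated at $H=S$. If $S\notin\mathcal H$, we replace $S$ by $I$.

**Theorem 2.** *Suppose a)–c) hold, $E|X|^6<\infty$, and the covariance matrix $\Sigma$ of $X$ is interior to $\mathcal H$. Let $T_n:C(\mathcal X)\to\mathbb R$ be nonrandom, positively homogeneous and 1-Lipschitz. For every $z_0>0$,*

$$\sup_{z\ge z_0}\big|P^*\{T_n(Z^*(\cdot,S))\le z\}-P\{T_n(Z_n(\cdot,S))\le z\}\big|=O(n^\varepsilon k^{-1/2})\quad a.s.$$

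*If $Z_n(\cdot,S)$ is replaced by $\sqrt k\{f_n(\cdot,S)-f\}$, the bound acquires the extra term $O(n^{1/2+\varepsilon}b_n)$, where $b_n=\sup_{\mathcal I}|Ef_n(x,H)-f(x)|$. With a fixed window in $\mathcal H$ in place of $S$, the conditions on moments and on $\Sigma$ are not needed.*

**Theorem 3.** *Suppose b) and c) hold.*

*(i) Fix $x_0\in\mathcal X$, and let $F_f$ be the distribution function of $Z_n(x_0,I)$, or that of $\tilde Z_n(x_0,I)$. For large $n$, every estimator $\hat F$ satisfies*

$$\sup_{f\text{ satisfying a)}}E\sup_z|\hat F(z)-F_f(z)|\ge\frac{c}{\sqrt k\,\log n}.$$

*Now let $f$ satisfy a), let $\mathcal X$ have positive Lebesgue measure, and fix $H\in\mathcal H$ and $\gamma'>0$. Put $T_j(\zeta)=\int_{\mathcal X}\zeta(x,H)^j\,dx$.*

*(ii) If $nh^{3d/2}\le n^{-\gamma'}$, the Kolmogorov distance between the law of $T_4(Z_n)$ and its estimate by Efron's bootstrap tends to one in probability.*

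*(iii) If $K\ge0$ and $nh^{2d}\le n^{-\gamma'}$, then $P\{T_3(Z_n)\le0\}\to0$. Hence any approximation of $Z_n$ by a symmetric process, such as a centred Gaussian one, has Kolmogorov error at least $1/2-o(1)$ for $T_3$.*

For the usual bandwidth $h=n^{-1/(d+4)}$, part (ii) applies when $d\ge9$ and part (iii) when $d\ge5$. Theorems 1 and 2 apply for every $d$.

**Remark.** Some modification of the estimator is necessary in Theorem 1. Take the Gaussian kernel and let $\mathcal X$ have an interior point. Suppose a curve is a possible value of $Z_n$ under both $f_0$ and $f_1$. Analytic continuation in $x$ and the Fourier transform show that $(f_0-f_1)\,dy$ is purely atomic, so $f_0=f_1$ a.e. Distinct densities, however close, therefore give mutually singular laws of $Z_n$, and no method can handle all Borel statistics of $Z_n$ itself.

The statistic must be chosen before the data are seen. The dimension $D$ grows quickly with $d$, $A$ and $1/\varepsilon$, and we make no claim about practical performance.

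## 3. Several Lemmas

Conditions a)–c) are in force and $n$ is large. The constants $c,C$ do not depend on $n$, $f$, the cell or the statistic. They may depend on the exponents $a,q,J$ below. We write $\|\cdot\|_1$ for the $L^1$ or total variation norm of a function or measure, and $\phi_V$ for the $N(0,V)$ density. Put $\nu=n\ell^d=n/m$. Then

$$\nu\asymp kn^{-\varepsilon/2},\qquad \nu\ge cn^{\gamma/2},\qquad n^\gamma\le m\le n .$$

Define

$$\Phi_j(\theta)=\exp\Big\{n\int_{U_j}\psi(\theta\cdot v_j)f\Big\},\qquad p_j=\mathcal F^{-1}(\chi\Phi_j),\qquad V_j=n\int_{U_j}v_jv_j^Tf .$$

By a) and the linear independence of monomials, $c\nu I\le V_j\le C\nu I$.

**Lemma 1.** $\sup_{t,y}|\tilde\kappa_t(y)-\kappa_t(y)|\le Cn^{-A-3}$.

*Proof.* By b), $|\partial^\alpha\kappa_t(y)|\le C_{\alpha,J}h^{-|\alpha|}(1+|x-y|/h)^{-J}$ for all $\alpha$ and $J$. Since $h\le n^{-\gamma/d}$, we get $|\kappa_t|\le Cn^{-A-4}$ off $U$ and at $y_1$. On $\{|y-y_j|_\infty\le\ell\}$, the Taylor polynomial of degree $r$ at $y_j$ has error at most $C(\ell/h)^{r+1}\le Cn^{-A-4}$. By (1), $|\beta_{j,0}-\kappa_t(y_j)|$ therefore increases by at most $Cn^{-A-4}$ from one cell to the next. There are at most $n$ cells. ∎

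**Lemma 2.** *Let $G$ be holomorphic on $\{\theta\in\mathbb C^D:|\theta|_1<3/5\}$, with $G(-\theta)=\overline{G(\theta)}$ for real $\theta$. Suppose that*

$$C_0^{-1}\nu I\le V\le C_0\nu I,\qquad |G(\theta)+\tfrac12\theta^TV\theta|\le C_0\nu|\theta|_1^3,$$

*and that $\operatorname{Re}G(\theta)\le-\nu|\theta|^2/C_0$ for real $|\theta|_1\le1/2$. Let $p=\mathcal F^{-1}(\chi e^G)$. For every $a$ there are a constant $R=R(a,C_0)$ and a real polynomial $P$, of bounded degree and with coefficients $O(\nu^{-1/2})$, such that for $\mathcal R=\{|w|\le R\sqrt{\nu\log n}\}$,*

$$\int_{w\notin\mathcal R/2}|p|\le n^{-a},\qquad p(w)=\phi_V(w)\{1+P(w/\sqrt\nu)+O(n^{-a})\}\quad(w\in\mathcal R).\tag{3}$$

*Proof.* The function $\Gamma(\xi)=\exp\{G(\xi/\sqrt\nu)+\xi^TV\xi/(2\nu)\}$ is bounded on the polydisc $|\xi|_\infty\le\nu^{1/6}$. By Cauchy's estimates, its Taylor coefficients of degree $j$ are $O(\nu^{-j/6})$. Its constant term is one, and the terms of degrees one and two vanish.

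Let $\Gamma_J$ be its Taylor polynomial of degree less than $J$, where $J>D+1$. On the real cube $|\xi|_\infty\le\nu^{1/6}/2$ we have $\chi(\xi/\sqrt\nu)=1$. There the derivatives of $\Gamma-\Gamma_J$ up to order $D+1$ are $O(\nu^{-J/6}(1+|\xi|)^J)$. Outside this cube, each of

$$(\chi e^G)(\xi/\sqrt\nu)\qquad\text{and}\qquad e^{-\xi^TV\xi/(2\nu)}\Gamma_J(\xi)$$

is $O(\nu^Ce^{-c|\xi|^2})$, together with its derivatives up to order $D+1$. So the difference of these two functions, and its derivatives up to that order, have $L^1$ norm $O(\nu^{-J/6})$. Fourier inversion gives

$$\nu^{D/2}p(\sqrt\nu z)=\phi_{V/\nu}(z)\{1+P(z)\}+O\big(\nu^{-J/6}(1+|z|)^{-D-1}\big),$$

with $P$ as stated.

The first term has absolute integral at most $C_Jn^{-cR^2}$ over $|z|>\frac12R\sqrt{\log n}$, where $c$ does not depend on $J$. Choose $R$ with $cR^2>a+1$. On $|z|\le R\sqrt{\log n}$ we have $\phi_{V/\nu}(z)\ge cn^{-CR^2}$. Taking $J$ large now proves (3). ∎

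Lemma 2 applies to $p_j$ with $V=V_j$, because $1-\cos u\ge u^2/3$ for $|u|\le1/2$.

**Lemma 3.** *Form $\hat p_j$ and $Q_j$ from the points of a Poisson process of intensity $nf/2$. For every $a\ge1$ there are independent random probability densities $\tilde Q_j$, with means $\bar Q_j$, such that*

$$E\|Q_j-\tilde Q_j\|_1+\|\bar Q_j-p_j\|_1\le Cn^{-a},\qquad |\tilde Q_j-\bar Q_j|\le\delta\bar Q_j,$$

*where $\delta=C\nu^{-1/2}(\log n)^C$.*

*Proof.* For real $|u|\le1/2$,

$$|1+2\psi(u)|^2=(2\cos u-1)^2+4(u-\sin u)^2\le1-u^2.\tag{4}$$

For complex $|u|\le3/5$ we have $|2\psi(u)|<1/2$, and $\log(1+2\psi(u))=-u^2+O(|u|^3)$.

Let $N_j$ be the number of points in $U_j$. By (4), the derivatives up to order $D+1$ of the bracket in (2) are $O((1+N_j)^{D+1})$. Thus $\|\hat p_j\|_1\le C(1+N_j)^{D+1}$. The product formula for a Poisson process gives

$$E\prod\{1+2\psi(\theta\cdot v_j(X_i))\}=\Phi_j(\theta),\qquad\text{so}\qquad E\hat p_j=p_j .\tag{5}$$

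Let $\hat V_j=2\sum v_j(X_i)v_j(X_i)^T$, the sum being over the points in $U_j$. Its mean is $V_j$, and its $(0,0)$ entry is $2N_j$. Let $\Omega_j$ be the event $\|\hat V_j-V_j\|_{\rm op}\le C_1\sqrt{\nu\log n}$. By Bernstein's inequality and the Cauchy–Schwarz inequality, we can choose $C_1$ so that

$$E\big[(1+\|\hat p_j\|_1)1_{\Omega_j^c}\big]\le n^{-a}.$$

On $\Omega_j$, Lemma 2 applies to $\hat p_j$ with $V=\hat V_j$. Moreover $\phi_{\hat V_j}/\phi_{V_j}=1+O(\nu^{-1/2}\log^{3/2}n)$ on $\mathcal R$. Hence, on $\Omega_j$,

$$\hat p_j=\phi_{V_j}\{1+O(\nu^{-1/2}(\log n)^C)\}>0\ \text{ on }\mathcal R,\qquad\int_{\mathcal R^c}|\hat p_j|\le n^{-a}.$$

Let $\tilde Q_j$ be the normalized restriction to $\mathcal R$ of $\hat p_j$ on $\Omega_j$, and that of $\phi_{V_j}$ on $\Omega_j^c$. It depends only on the points in $U_j$, so the $\tilde Q_j$ are independent.

In either case $\tilde Q_j=\phi_{V_j}\{1+O(\nu^{-1/2}(\log n)^C)\}$ on $\mathcal R$. The same then holds for its mean, which gives the second assertion. On $\Omega_j$, both $Q_j$ and $\tilde Q_j$ are within $Cn^{-a}$ of $\hat p_j$ in $L^1$. This, the bound on $\Omega_j^c$, and (5) give the first assertion. ∎

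In particular, $\|p_j\|_1\le1+Cn^{-a}$ for every $a$.

**Lemma 4.** *Let $\tilde Q_1,\dots,\tilde Q_m$ be independent random probability densities with means $\bar Q_j$, and suppose $|\tilde Q_j-\bar Q_j|\le\delta\bar Q_j$. Write $\tilde Q$ and $\bar Q$ for the product measures. If $q\ge2$ and $\sigma=(q-1)\delta^2\le1$, then for every bounded measurable $F$,*

$$\Big\|\int F\,d\tilde Q-\int F\,d\bar Q\Big\|_{L^q}^2\le\sigma\operatorname{Var}_{\bar Q}F .$$

*Proof.* We use the following inequality [18, Proposition 2.1]: if $q\ge2$ and $E(Y'\mid Y)=0$, then $\|Y+Y'\|_{L^q}^2\le\|Y\|_{L^q}^2+(q-1)\|Y'\|_{L^q}^2$. We show by induction on $m$ that

$$\Big\|\int F\,d\tilde Q\Big\|_{L^q}^2\le\Big(\int F\,d\bar Q\Big)^2+\sigma\operatorname{Var}_{\bar Q}F .\tag{6}$$

The right side is at most $\int F^2d\bar Q$. The case $m=0$ is trivial.

Let $F'=\int F\,d\bar Q_m$ and $F''=F-F'$, and let $Q'$ be the product of the first $m-1$ random measures. Put $\Psi(w_m)=\int F''(\cdot,w_m)\,dQ'$. Then $\int F\,d\tilde Q=Y+Y'$, where

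$$Y=\int F'\,dQ',\qquad Y'=\int\Psi\,d(\tilde Q_m-\bar Q_m).$$

We have $E(Y'\mid Q')=0$ and $Y'^2\le\delta^2\int\Psi^2d\bar Q_m$. Minkowski's inequality and the induction hypothesis give

$$\|Y'\|_{L^q}^2\le\delta^2\int\|\Psi(w_m)\|_{L^q}^2\,d\bar Q_m\le\delta^2\int F''^2\,d\bar Q .$$

Apply the induction hypothesis also to $Y$, and use $\operatorname{Var}F=\operatorname{Var}F'+\int F''^2d\bar Q$. This proves (6). Finally, apply (6) to $F-\int F\,d\bar Q$. ∎

Now let $\Pi$ be a Poisson process of intensity $nf$, and set

$$W_j=\int_{U_j}v_j\,d\Pi-n\int_{U_j}v_jf .$$

The $W_j$ are independent, with characteristic functions $\Phi_j$. The coordinate $W_{j,0}$ lies in $\mathbb Z-\lambda_j$, where $\lambda_j=n\int_{U_j}f$. Let $\mu_j$ be the product of counting measure on $\mathbb Z-\lambda_j$ and Lebesgue measure on $\mathbb R^{D-1}$.

**Lemma 5.** *For every $a$, the law of $W_j$ differs from $p_j\mu_j$ by at most $Cn^{-a}$ in total variation.*

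*Proof.* Write $\theta=(\theta_0,\theta')$, and let $\rho(\theta)$ be the average of $e^{i\theta\cdot v_j}$ over $U_j$. It depends on neither $j$ nor $n$. The van der Corput estimate for polynomial phases [19, Proposition 2.1] gives $|\rho(\theta)|\le C|\theta'|^{-1/r}$.

Split $\Pi$ on $U_j$ into a process of constant intensity $n/B$ and an independent remainder. Let $\Omega$ be the event that the first has at least $\nu/(2B)$ points, so that $P(\Omega^c)\le e^{-c\nu}$. The function $\Phi^\flat(\theta)=E[e^{i\theta\cdot W_j}1_\Omega]$ satisfies

$$|\Phi^\flat-\Phi_j|\le e^{-c\nu},\qquad|\Phi^\flat|\le|\rho|^{\nu/(2B)}.$$

For a sufficiently large constant $R_0$, the second bound shows that the integral of $|\Phi^\flat|$ over $\{|\theta_0|\le\pi,\ |\theta'|>R_0\}$ is $O(e^{-c\nu})$.

If $|\theta_0|\le\pi$ and $\theta\neq0$, then $\operatorname{Re}\rho(\theta)<1$, since a polynomial with values in $2\pi\mathbb Z$ on a cube is constant. By compactness,

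$$|\Phi_j|\le\exp\{-(\nu/B)(1-\operatorname{Re}\rho)\}\le e^{-c\nu}$$

on the part of $\{|\theta_0|\le\pi,\ |\theta'|\le R_0\}$ where $\chi\ne1$. Consequently

$$\int_{[-\pi,\pi]\times\mathbb R^{D-1}}|\Phi^\flat-\chi\Phi_j|\le Ce^{-c\nu}.$$

By Fourier inversion, the measure $P(\{W_j\in\cdot\}\cap\Omega)$ has a $\mu_j$-density that is uniformly within $Ce^{-c\nu}$ of $p_j$. This handles the region $|w|\le n^2$, whose $\mu_j$-measure is $O(n^{2D})$.

Outside that region, $P(|W_j|>n^2)\le e^{-n}$. Integration by parts gives $|p_j(w)|\le C_J(n/|w|)^J$ for every $J$, so $\int_{|w|>n^2}|p_j|\,d\mu_j=O(n^{2D-J})$ for $J>D$. ∎

The lattice offsets $\lambda_j$ are unknown. The next lemma shows that they have no effect on the curve.

**Lemma 6.** *Let $F$ be a bounded Borel function on $C(\mathcal I)$, and let $|\omega|\le1$. Then*

$$\int F(Lw)e^{i\omega s(w)}\prod_jp_j(w_j)\,\mu_j(dw_j)=\int F(Lw)e^{i\omega s(w)}\prod_jp_j(w_j)\,dw .$$

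*Proof.* Let $G$ be a Schwartz function on $\mathbb R$ whose Fourier transform is supported in $(-2\pi,2\pi)$. Poisson summation gives

$$\sum_{\tau\in\mathbb Z-\lambda}G(\tau)=\int G(\tau)\,d\tau\qquad\text{for every }\lambda.\tag{7}$$

We replace $\mu_1,\mu_2,\dots,\mu_m$ by Lebesgue measure in this order. At step $j$, write $w_j=(\tau,w_j')$. All integrals converge absolutely.

For $j=1$, the curve $Lw$ does not depend on $\tau$, because $\beta_{1,0}=0$. The only factor depending on $\tau$ is $e^{i\omega\tau}p_1(\tau,w_1')$. Its frequencies lie in $[-3/2,3/2]$, so (7) applies.

For $j\ge2$, the variable $w_{j-1}$ already carries Lebesgue measure. We may therefore substitute $w_{j-1}=u-\tau v_{j-1}(y_j)$. By (1),

$$\beta_{j-1}\cdot w_{j-1}+\beta_{j,0}\tau=\beta_{j-1}\cdot u,\qquad w_{j-1,0}+\tau=u_0 .$$

Thus neither $Lw$ nor $s(w)$ depends on $\tau$. What remains is

$$G(\tau)=p_{j-1}\big(u-\tau v_{j-1}(y_j)\big)\,p_j(\tau,w_j').$$

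Each factor has frequencies in $[-1/2,1/2]$, because $|\theta|_1\le1/2$ on the support of $\chi$ and $|v_{j-1}(y_j)|_\infty\le1$. So (7) applies again. ∎

Put $n_0=nP(X\notin U)$ and $g(s)=\exp\{-s^2/(2n_0)\}$. For Borel $F:C(\mathcal I)\to[0,1]$ define

$$\Lambda(F)=\int F(Lw)\,g(s(w))\prod_jp_j(w_j)\,dw .$$

**Lemma 7.** *We have $\Lambda(1)\ge c$. Uniformly in $F$ and in $\lambda\ge1$,*

$$EF(\tilde Z_n)=\Lambda(F)/\Lambda(1)+O(n^{-1/2}),\tag{8}$$

$$|EF(\lambda\tilde Z_n)-EF(\tilde Z_n)|\le C\sqrt m\,(\lambda-1)(\log n)^C+Cn^{-1/2}.\tag{9}$$

*Proof.* Given that $\Pi$ has $n$ points, $LW$ has the law of $\tilde Z_n$. This conditioning event is $\{\Pi(U^c)=n_0-s(W)\}$, and $\Pi(U^c)$ is independent of $W$ and Poisson with mean $n_0\ge n/B$. The local limit theorem for the Poisson law states that

$$\sqrt{2\pi n_0}\,P\{\Pi(U^c)=n_0-s\}=g(s)+O(n_0^{-1/2}),$$

uniformly over $s\in n_0-\mathbb Z$. Since $Es(W)^2\le n$, Jensen's inequality gives $Eg(s(W))\ge e^{-B/2}$. Hence

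$$EF(\tilde Z_n)=\frac{E[F(LW)g(s(W))]}{Eg(s(W))}+O(n^{-1/2}).$$

By Lemma 5 we may replace the law of $W$ by $\prod p_j\mu_j$, at a cost $O(n^{1-a})$. Write $g(s)=Ee^{i\omega s}$ with $\omega\sim N(0,1/n_0)$, and apply Lemma 6 when $|\omega|\le1$. The event $|\omega|>1$ has probability at most $2e^{-n_0/2}$, and both product measures have total variation at most two. Therefore $E[F(LW)g(s(W))]=\Lambda(F)+O(n^{-1})$. This proves (8) and the bound on $\Lambda(1)$.

For (9) we may assume $\lambda-1\le m^{-1/2}$. A change of variables shows that replacing $F$ by $F(\lambda\,\cdot)$ in $\Lambda$ amounts to replacing $g(s)$ by $g(s/\lambda)$, and $p_j(w)$ by $p_j^\lambda(w)=\lambda^{-D}p_j(w/\lambda)$. The first change is uniformly $O(\lambda-1)$.

By (3), both $p_j$ and $p_j^\lambda$ are within $Cn^{-a}$ in $L^1$ of their normalized restrictions to $\mathcal R$. These restrictions have ratio $1+O(\xi)$, where $\xi=(\lambda-1)(\log n)^C+n^{-a}$. Their squared Hellinger distance is thus $O(\xi^2)$. Squared Hellinger distance is subadditive over products, so

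$$\Big\|\prod p_j^\lambda-\prod p_j\Big\|_1\le C\sqrt m\,\xi+Cn^{1-a}.$$

Take $a=2$ and use (8). ∎

## 4. Proofs of Theorems

**Proof of Theorem 1.** The bounds on $\tilde f_n-f_n$ and $\tilde Z_n-Z_n$ follow from Lemma 1.

Fix $q\ge2$ and a Borel function $F:C(\mathcal I)\to[0,1]$. If $M>n$ in step 1, add $M-n$ fresh observations to the selected ones. The resulting points form a Poisson process of intensity $nf/2$, and they differ from the actual selection with probability $O(e^{-cn})$. Using this process, set

$$\Psi=\int F(Lw)g(s(w))\prod_jQ_j(w_j)\,dw .$$

Define $\tilde\Psi$ in the same way from the densities $\tilde Q_j$ of Lemma 3, taken with $a=q+1$. Both variables lie in $[0,1]$. Lemma 3 and independence give

$$E|\Psi-\tilde\Psi|\le Cn^{-q},\qquad |E\tilde\Psi-\Lambda(F)|\le Cn^{-q}.$$

Lemma 4 gives $\|\tilde\Psi-E\tilde\Psi\|_{L^q}\le C\delta$. Therefore $\|\Psi-\Lambda(F)\|_{L^q}\le C\delta$. By Jensen's inequality, the same bound holds with $\Psi$ replaced by its conditional expectation given $X_1,\dots,X_n$.

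Let $\hat g(s)=\exp\{-s^2/(2\hat n_0)\}$. Then $\sup_s|\hat g-g|\le C\min(1,|\hat n_0/n_0-1|)$, which has $L^q$ norm $O(n^{-1/2})$. Let $\hat\Lambda(F)$ be the expectation of $F(Lw^*)\hat g(s(w^*))$ over steps 1 and 2, given the data. We have shown that

$$\|\hat\Lambda(F)-\Lambda(F)\|_{L^q}\le C\delta .$$

Step 3 is rejection sampling, so $E^*F(Z^*)=\hat\Lambda(F)/\hat\Lambda(1)$. This ratio lies in $[0,1]$, and hence

$$\Big|\frac{\hat\Lambda(F)}{\hat\Lambda(1)}-\frac{\Lambda(F)}{\Lambda(1)}\Big|\le\frac{|\hat\Lambda(F)-\Lambda(F)|+|\hat\Lambda(1)-\Lambda(1)|}{\Lambda(1)} .$$

Together with Lemma 7, this yields

$$\|E^*F(Z^*)-EF(\tilde Z_n)\|_{L^q}\le C\delta\le Cn^{\varepsilon/2}k^{-1/2}.\tag{10}$$

Let $z_j$ be the $j/n$-quantile of $T(\tilde Z_n)$, for $1\le j<n$. By monotonicity, $\Delta_n(T)$ is at most $1/n$ plus the largest discrepancy over the sets $\{T\le z_j\}$ and $\{T<z_j\}$. There are fewer than $2n$ such sets. By (10), Markov's inequality and a union bound,

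$$P\{\Delta_n(T)>n^\varepsilon k^{-1/2}\}\le Cn^{1-q\varepsilon/2}.$$

Since $q$ is arbitrary, this proves the probability bound. The Borel–Cantelli lemma gives the almost sure statement.

Finally, put $e_n=n^\varepsilon k^{-1/2}$, and let $G$ be the distribution function of $T(\tilde Z_n)$. On the event $\Delta_n(T)\le e_n$, the quantile $\hat z$ lies between the nonrandom numbers

$$\inf\{z:G(z)\ge1-\alpha-e_n\}\qquad\text{and}\qquad\sup\{z:G(z-)\le1-\alpha+e_n\}.$$

This gives both coverage inequalities. ∎

**Proof of Theorem 2.** Put $\varrho=n^{-1/2}\log^2n$ and

$$\operatorname{osc}(\zeta)=\sup\{|\zeta(x,H)-\zeta(x,\Sigma)|:\ x\in\mathcal X,\ \|H-\Sigma\|_{\rm op}\le n^{-1/2}\log n\}.$$

Each derivative of $Z_n$ in $H$ is a sum of independent centred terms of size $O(k^{-1/2})$, with total variance $O(1)$. It is Lipschitz in $(x,H)$ with constant at most $n^C$. Bernstein's inequality on a net of polynomial size bounds its supremum by $C\sqrt{\log n}$, with probability at least $1-1/n$. Hence

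$$P\{\operatorname{osc}(Z_n)>\varrho\}\le1/n,\qquad P\{\operatorname{osc}(\tilde Z_n)>2\varrho\}\le1/n .$$

Theorem 1, applied to the statistic $\operatorname{osc}$, gives $P^*\{\operatorname{osc}(Z^*)>2\varrho\}=O(e_n)$ a.s.

By the law of the iterated logarithm, $\|S-\Sigma\|_{\rm op}\le n^{-1/2}\log n$ for all large $n$, a.s. By the Berry–Esseen theorem, applied to the entries of $X$ and $XX^T$, this inequality fails with probability $O(n^{-1/2})$.

Let $Y=T_n(\tilde Z_n(\cdot,\Sigma))$. Apply Theorem 1 to the statistic $\zeta\mapsto T_n(\zeta(\cdot,\Sigma))$, and use the Lipschitz property of $T_n$. Both distribution functions in Theorem 2 then lie, almost surely and uniformly in $z$, between

$$P(Y\le z-\varrho')-O(e_n)\qquad\text{and}\qquad P(Y\le z+\varrho')+O(e_n).$$

Here $\varrho'=2\varrho$, or $\varrho'=2\varrho+\sqrt k\,b_n$ when the estimator is centred at $f$.

If $\varrho'>z_0/2$, the asserted bound is trivial. Otherwise, for $z\ge z_0$ we have $z+\varrho'\le\lambda(z-\varrho')$ with $\lambda=1+4\varrho'/z_0$. Homogeneity and (9) give

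$$P(z-\varrho'<Y\le z+\varrho')\le C\sqrt m\,\varrho'(\log n)^C/z_0+Cn^{-1/2}.$$

Since $\sqrt m\asymp n^{\varepsilon/4}\sqrt{n/k}$, the right side is $O(e_n)$, plus $O(n^{1/2+\varepsilon}b_n)$ in the second case. For a fixed window, omit the steps involving $S$ and $\operatorname{osc}$. ∎

**Proof of Theorem 3.** (i) Let $f_0=1/2$ on $U$ and on a disjoint unit cube. Choose a bounded, compactly supported $\omega$ with $\int\omega=0$ and $\int K(u^Tu)^2\omega(u)\,du>0$. Put

$$f_1(y)=f_0(y)+k^{-1/2}\omega((y-x_0)/h).$$

Both densities satisfy a) for large $n$. Their chi-square divergence is $O(1/n)$, so the two laws of the sample satisfy $\int\min(dP_0,dP_1)\ge c$.

The second moments of $Z_n(x_0,I)$ under the two densities differ by

$$k^{-1/2}\Big\{\int K(u^Tu)^2\omega(u)\,du+O(h^d)\Big\}\ge ck^{-1/2}.$$

This difference also equals $\int2z(F_{f_0}-F_{f_1})\,dz$. By Bernstein's inequality, the range $|z|>C\sqrt{\log n}$ contributes $O(1/n)$. Thus $\sup|F_{f_0}-F_{f_1}|\ge ck^{-1/2}/\log n$. Replacing $Z_n$ by $\tilde Z_n$ changes the second moments by $O(1/n)$, so the same bound holds for $\tilde Z_n$. The sum of the risks at $f_0$ and $f_1$ is at least $\sup|F_{f_0}-F_{f_1}|\int\min(dP_0,dP_1)$, which proves (i).

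(ii) Efron's bootstrap field is

$$Z^E(t)=k^{-1/2}\sum_{i=1}^n(\xi_i-1)\kappa_t(X_i),$$

where $\xi_i$ counts the occurrences of $i$ among $n$ independent uniform indices. We first bound unconditional variances. By Rosenthal's inequality, all moments of $Z_n(x,H)$ and $Z^E(x,H)$ are bounded uniformly in $x$ and $n$. For $1/q+1/q'=1$ and $j=3,4$, Hölder's inequality on $\mathcal X$ gives

$$|T_j(\zeta)-T_j(\zeta')|\le C\|\zeta-\zeta'\|_{L^{q'}}\big(1+\|\zeta\|_{L^{3q}}+\|\zeta'\|_{L^{3q}}\big)^3 .$$

Resampling one observation or one index changes either field by at most $Ck^{-1/2}h^{d/q'}$ in $L^{q'}(\mathcal X)$. When $X_i$ is resampled in $Z^E$, there is an extra factor $|\xi_i-1|$, whose moments are bounded. The Efron–Stein inequality therefore gives, for every fixed $q>1$,

$$\operatorname{Var}T_j(Z_n)+\operatorname{Var}T_j(Z^E)\le Cnk^{-1}h^{2d/q'}\le Ch^dn^{2/q}.\tag{11}$$

Let $m_j$ be the $j$th central moment of $\kappa_t(X)$, and let $\hat m_j$ be its sample version. Then $m_2\asymp m_4\asymp h^d$, uniformly in $x$. We have

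$$EZ_n(t)^4=k^{-2}\{nm_4+3n(n-1)m_2^2\},$$

and the same formula with hats gives the conditional fourth moment of $Z^E(t)$. The usual formulas for sample moments give

$$E\hat m_4=m_4+O(h^d/n),\qquad E\hat m_2^2=m_2^2+m_4/n+O(h^{2d}/n+h^d/n^2).$$

It follows that

$$ET_4(Z^E)-ET_4(Z_n)=\int_{\mathcal X}3nk^{-2}m_4\{1+o(1)\}\,dx\ge c/k .$$

Take $q>\max(1,2/\gamma')$. Since $kh^{d/2}\le n^{-\gamma'}$, the standard deviations in (11) are $o(1/k)$. Let $z_n$ be the midpoint of the two means. Chebyshev's inequality gives $P\{T_4(Z_n)\le z_n\}\to1$ and $P\{T_4(Z^E)\le z_n\}\to0$. The latter is the expectation of the bootstrap probability, which therefore tends to zero in probability.

(iii) If $K\ge0$, then $m_3\ge ch^d$, so

$$ET_3(Z_n)=\int_{\mathcal X}nk^{-3/2}m_3\,dx\ge ck^{-1/2}.$$

Since $kh^d\le n^{-\gamma'}$, the bound (11) with $q>\max(1,2/\gamma')$ shows that the standard deviation is $o(k^{-1/2})$. Hence $P\{T_3(Z_n)\le0\}\to0$. Any process $G$ with the same law as $-G$ has $P\{T_3(G)\le0\}\ge1/2$. ∎
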